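# A short proof of the error bounds for generalized piecewise linear histograms

Claude

*Autonomous unpublished manuscript*

### Abstract

Berlinet, Hobza and Vajda found asymptotic lower and upper bounds for the mean integrated absolute error of generalized piecewise linear histograms (GPLH's). They assume a twice continuously differentiable density with bounded support, equal binwidths $h_n$ with $h_n\to0$ and $nh_n\to\infty$, and nonrandom splitting ratios bounded away from 0 and 1. We give a short, self-contained proof under the same assumptions. At each point the GPLH is a kernel estimator whose kernel takes two values on the bin. Four elementary integrals of this kernel determine the pointwise error asymptotically, and both bounds follow by integration. The argument also improves the constant of the stochastic term in each bound.

AMS subject classification: Primary 62G07. Secondary 62G20.

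Key Words: Density estimation. Piecewise linear histogram. Equivalent kernel. Mean integrated absolute error.

## 1 Introduction

Let $X_1,\dots,X_n$ be independent observations with a density $f$ on $\mathbb R$, and let $\mu_n$ be their empirical measure. Divide the line into consecutive bins $A_{nj}=[t_{nj},t_{nj}+h_n)$, $j\in\mathbb Z$, and choose nonrandom numbers $0<\alpha_{nj}<1$. When working in a single bin we drop the indices. The bin $A=[t,t+h)$ is split into $A^-=[t,t+\alpha h)$ and $A^+=[t+\alpha h,t+h)$, on which the *refined histogram* has the heights

$$g^-=\frac{\mu_n(A^-)}{\alpha h},\qquad g^+=\frac{\mu_n(A^+)}{(1-\alpha)h}.$$

On $A$, the *generalized piecewise linear histogram* (GPLH) $f_n$ is the linear function with the values $g^-$ and $g^+$ at the centers of $A^-$ and $A^+$.

The mean of a linear function over an interval is its value at the center. Hence $\int_{A^\pm}f_n=\mu_n(A^\pm)$, and therefore $f_n(t+h/2)=\mu_n(A)/h$. Since the centers of $A^-$ and $A^+$ are $h/2$ apart, we obtain

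$$f_n(t+uh)=\frac{\mu_n(A)}{h}+(2u-1)(g^+-g^-),\qquad 0\le u<1. \tag{1}$$

We study the expected error $E\|f_n-f\|=E\int|f_n-f|$.

The case $\alpha_{nj}\equiv1/2$ is the *piecewise linear histogram* (PLH) of Beirlant et al (1999). Berlinet et al (2002a) allowed other ratios in order to obtain nonnegative estimates more often. Theorem 1 of Berlinet et al (2002b) bounds the expected error from both sides, and their proof, in seven lemmas, is the only one known to us. It evaluates the integrated bias and compares the GPLH with the refined histogram through two different $L_1$ inequalities. It then estimates the error of that histogram, whose cells are unequal, by the Berry–Esseen inequality.

We apply a normal approximation directly to (1). The two comparison inequalities and the analysis of unequal cells then become unnecessary. Bias and variance are read off from one kernel, and the lower and upper bounds come from one formula. A crude normal approximation suffices, and we prove it in a few lines, so no limit theorem is quoted.

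The tools are classical. Equivalent kernels for estimators of histogram type are discussed in Scott (1992). Integrating a pointwise normal approximation is the method used for kernel estimators by Devroye and Penrod (1984) and in Chapter 5 of Devroye and Györfi (1985). The proof of Lemma 2 is the replacement argument of Lindeberg (1922), and a sharper form of that lemma follows from Goldstein (2010). The bias polynomial and the function $\Phi$ below are those of Berlinet et al (2002b), who also evaluate $\Phi$ from the roots of the polynomial. For the PLH our upper constant agrees with that of Beirlant et al (1999), as quoted by Berlinet et al (2002b), and we claim no novelty in that case.

Section 2 states the theorem, Section 3 compares the constants numerically, and Section 4 gives the proof.

## 2 Expected errors of GPLH's

For $0<\alpha<1$ put

$$q_\alpha(u)=3u^2-2(1+\alpha)u+\alpha,\qquad v_\alpha(u)=1+\frac{(2u-1)^2}{\alpha(1-\alpha)},$$

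$$\Phi(\alpha)=\int_0^1|q_\alpha(u)|\,du,\qquad \Psi(\alpha)=\sqrt{\frac2\pi}\int_0^1\sqrt{v_\alpha(u)}\,du .$$

Since $q_\alpha(y+\alpha)=3y^2-2(1-2\alpha)y-\alpha(1-\alpha)$, this $\Phi$ is the function in formula (3) of Berlinet et al (2002b).

**Lemma 1.** Both $\Phi$ and $\Psi$ are continuous decreasing functions of $\alpha(1-\alpha)$. Moreover $\Phi(1/2)=1/(3\sqrt3)$, and for $0<\beta\le1/2$

$$\Psi(1/2)>\frac{2}{\sqrt{2\pi(1-\beta)}},\qquad \Psi(\beta)<\frac{1+\beta^2}{\beta\sqrt{2\pi\beta}}. \tag{2}$$

**Proof.** The polynomial $q_\alpha$ is the derivative of $u(u-\alpha)(u-1)$. It therefore has two roots $u_1<u_2$ in $(0,1)$ and integral zero over $(0,1)$. Thus

$$\Phi(\alpha)=-2\int_{u_1}^{u_2}q_\alpha=(u_2-u_1)^3=\frac8{27}\bigl(1-\alpha(1-\alpha)\bigr)^{3/2},$$

which proves the assertions about $\Phi$. Continuity and monotonicity of $\Psi$ are clear from its definition. By Jensen's inequality,

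$$\int_0^1\sqrt{v_{1/2}}=\int_0^1\sqrt{1+4y^2}\,dy>\sqrt2\ge\frac1{\sqrt{1-\beta}}$$

and

$$\Bigl(\int_0^1\sqrt{v_\beta}\Bigr)^2\le\int_0^1v_\beta=1+\frac1{3\beta(1-\beta)}\le\frac7{6\beta}<\frac1\beta\Bigl(\frac{1+\beta^2}{2\beta}\Bigr)^2,$$

where the last step uses $(1+\beta^2)/(2\beta)\ge5/4$. This gives (2). ■

**Theorem 1.** Let the density $f$ be twice continuously differentiable on $\mathbb R$ and have bounded support. Suppose that $h_n\to0$ and $nh_n\to\infty$, and that $\beta_n=\inf_j\min\{\alpha_{nj},1-\alpha_{nj}\}$ satisfies $\liminf_n\beta_n=\beta_*>0$. Then

$$E\|f_n-f\|\ge\max\left\{\frac{c_-\int\sqrt f}{\sqrt{nh_n}}+o\Bigl(\frac1{\sqrt{nh_n}}\Bigr),\ \frac{h_n^2}{18\sqrt3}\int|f''|+o(h_n^2)\right\} \tag{3}$$

and

$$E\|f_n-f\|\le\frac{c_+\int\sqrt f}{\sqrt{nh_n}}+\frac{h_n^2\,\Phi(\beta_*)}{6}\int|f''|+o\Bigl(\frac1{\sqrt{nh_n}}+h_n^2\Bigr) \tag{4}$$

hold with $c_-=\Psi(1/2)$ and $c_+=\Psi(\beta_*)$. In particular, they hold with

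$$c_-=\frac{2}{\sqrt{2\pi(1-\beta_*)}},\qquad c_+=\frac{1+\beta_*^2}{\beta_*\sqrt{2\pi\beta_*}}. \tag{5}$$

With the constants (5), this is Theorem 1 of Berlinet et al (2002b). The finiteness of $\int\sqrt f$ and $\int|f''|$, which is assumed there, follows from the other assumptions.

**Remark 1.** The theorem also holds if $f$ is twice continuously differentiable on an interval $[0,x_0]$ and vanishes outside it, provided that $[0,x_0)$ is a union of bins for each $n$. This covers the truncated exponential model simulated by Berlinet et al (2002b). The proof below applies to the bins inside $[0,x_0)$. The only new possibility is $f''\equiv0$, and then the bias vanishes and all the remainders $o(h_n^2)$ in the proof are zero.

## 3 Example: Values of the constants

Table 1 compares the two pairs of constants in Theorem 1. It is not used in the proof. The value

$$\Psi(1/2)=\sqrt{\frac2\pi}\left(\frac{\sqrt5}2+\frac{\ln(2+\sqrt5)}4\right)\doteq1.18$$

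is the PLH constant of Beirlant et al (1999). Thus the loss from 1.18 to 1.41 at $\beta_*=1/2$, pointed out by Berlinet et al (2002b), does not occur here.

| $\beta_*$ | $c_-$ in (5) | $\Psi(1/2)$ | $\Psi(\beta_*)$ | $c_+$ in (5) |
|---|---|---|---|---|
| 1/2 | 1.13 | 1.18 | 1.18 | 1.41 |
| 1/4 | 0.92 | 1.18 | 1.28 | 3.39 |
| 1/10 | 0.84 | 1.18 | 1.62 | 12.74 |

**Table 1.** Lower and upper constants, rounded to two decimals.

## 4 Proof of Theorem 1

In this section $Z$ is a standard normal variable, $h=h_n$ and $r_n=(nh)^{-1/2}+h^2$.

**Lemma 2.** Let $S=\xi_1+\dots+\xi_n$ have independent centered terms with $|\xi_i|\le M$, and let $\sigma^2=\operatorname{Var}S$. Then for every real $b$

$$\bigl|\,E|S+b|-E|\sigma Z+b|\,\bigr|\le3(M\sigma^2)^{1/3}.$$

**Proof.** We may assume that $\varepsilon=(M\sigma^2)^{1/3}>0$. The function $\varphi(y)=\sqrt{y^2+\varepsilon^2}$ satisfies

$$0\le\varphi(y)-|y|\le\varepsilon,\qquad |\varphi'''(y)|=\frac{3\varepsilon^2|y|}{\varphi(y)^5}\le\frac3{\varepsilon^2}.$$

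Replace the $\xi_i$, one at a time, by independent centered normal variables $\eta_i$ with the same variances $\sigma_i^2\le M^2$. At step $i$, expand $\varphi$ about $b$ plus the sum of the other terms. The terms of order at most two have the same expectation for $\xi_i$ and $\eta_i$, so the expectation of $\varphi$ changes by at most

$$\frac{E|\xi_i|^3+E|\eta_i|^3}{2\varepsilon^2}\le\frac{3M\sigma_i^2}{2\varepsilon^2},$$

because $E|Z|^3<2$. Summing over $i$ gives $|E\varphi(S+b)-E\varphi(\sigma Z+b)|\le3\varepsilon/2$. Returning from $\varphi$ to the absolute value costs at most $\varepsilon$. ■

**Lemma 3.** Under the assumptions of Theorem 1, uniformly over all bins $[t,t+h)$ and all their points $x=t+uh$,

$$E|f_n(x)-f(x)|=E\left|\sqrt{\frac{f(t)\,v_\alpha(u)}{nh}}\;Z-\frac{h^2}{6}f''(t)\,q_\alpha(u)\right|+o(r_n). \tag{6}$$

**Proof.** Let $s$ equal $-1/\alpha$ on $[0,\alpha)$ and $1/(1-\alpha)$ on $[\alpha,1)$. Let $K=1+(2u-1)s$ on $[0,1)$ and $K=0$ elsewhere. Formula (1) says that

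$$f_n(x)=\frac1{nh}\sum_{i=1}^nK\Bigl(\frac{X_i-t}h\Bigr). \tag{7}$$

The integrals of $s(w)$, $ws(w)$, $w^2s(w)$ and $s(w)^2$ over $[0,1)$ are $0$, $\frac12$, $\frac{1+\alpha}3$ and $\frac1{\alpha(1-\alpha)}$. Therefore

$$\int K=1,\qquad\int wK(w)\,dw=u,\qquad\int w^2K(w)\,dw=u^2-\frac{q_\alpha(u)}3,\qquad\int K^2=v_\alpha(u). \tag{8}$$

For large $n$ we have $|K|\le1+2/\beta_*$. Also $f$ and $f''$ are bounded and uniformly continuous. All the remainders below are consequently uniform in the bin and in $u$.

Taylor's formula gives $f(t+wh)=f(t)+f'(t)hw+\frac12f''(t)h^2w^2+o(h^2)$, uniformly for $0\le w\le1$. By the first three identities in (8), the bias of $f_n(x)$ is

$$b=\int_0^1K(w)f(t+wh)\,dw-f(t+uh)=-\frac{h^2}6f''(t)\,q_\alpha(u)+o(h^2).$$

By the fourth, its variance $\sigma^2$ satisfies

$$nh\,\sigma^2=\int_0^1K(w)^2f(t+wh)\,dw-h\bigl(Ef_n(x)\bigr)^2=f(t)\,v_\alpha(u)+o(1).$$

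Since the square root is uniformly continuous on $[0,\infty)$, it follows that $\sqrt{nh}\,\sigma=\sqrt{f(t)v_\alpha(u)}+o(1)$.

Apply Lemma 2 to the centered terms of (7). Both $M$ and $\sigma^2$ are $O(1/(nh))$, so

$$E|f_n(x)-f(x)|=E|\sigma Z+b|+O\bigl((nh)^{-2/3}\bigr).$$

The remainder is $o(r_n)$ because $nh\to\infty$. As $E|\sigma Z+b|$ is 1-Lipschitz in each of $\sigma$ and $b$, inserting their expansions yields (6). ■

**Proof of Theorem 1.** For real $a$ and $b$, the symmetry of $Z$ gives $E|aZ+b|=E\max\{|aZ|,|b|\}$. This quantity lies between the maximum and the sum of $\sqrt{2/\pi}\,|a|$ and $|b|$.

Use these two bounds in (6) and integrate, with $dx=h\,du$, over the bins meeting the support of $f$. Their total length is bounded, and on the other bins $f_n=f=0$ almost surely. We get

$$\max\{V_n,B_n\}+o(r_n)\le E\|f_n-f\|\le V_n+B_n+o(r_n), \tag{9}$$

where

$$V_n=\frac1{\sqrt{nh}}\sum_j\Psi(\alpha_{nj})\,h\sqrt{f(t_{nj})},\qquad B_n=\frac{h^2}6\sum_j\Phi(\alpha_{nj})\,h\,|f''(t_{nj})|.$$

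By Lemma 1,

$$\Psi(1/2)\le\Psi(\alpha_{nj})\le\Psi(\beta_n)\le\Psi(\beta_*)+o(1),$$

and the same holds for $\Phi$. The Riemann sums $\sum_jh\sqrt{f(t_{nj})}$ and $\sum_jh|f''(t_{nj})|$ tend to $\int\sqrt f$ and $\int|f''|$. Hence (9) gives (4) with $c_+=\Psi(\beta_*)$, and also

$$E\|f_n-f\|\ge m_n+o(r_n),\qquad m_n=\max\left\{\frac{\Psi(1/2)\int\sqrt f}{\sqrt{nh}},\ \frac{h^2\int|f''|}{18\sqrt3}\right\}.$$

Both integrals are positive, since $f$ is a density and so cannot be linear on $\mathbb R$. Thus $r_n=O(m_n)$ and the lower bound equals $(1+o(1))m_n$, which is (3) with $c_-=\Psi(1/2)$. The bounds with the constants (5) now follow from (2). ■
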